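\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}_q}

\begin{document}
\title{Copula expansions without square integrability\\ and mixing properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all distributions of a copula density $c$ that guarantee the eigenfunction representation $C(u,v)=uv+\sum\lambda_k\Phi_k(u)\Phi_k(v)$ of a symmetric copula. Longla obtained this representation for square integrable densities. The exact condition is $s^2|\{c>s\}|\to0$ as $s\to\infty$. Every distribution that violates it is realized by the density of a symmetric copula with no such representation. Square summability of the $\lambda_k$ is replaced by inequalities that hold for all absolutely continuous copulas. For each distribution of the density, these inequalities are sharp up to a constant factor, simultaneously in $k$. An exact criterion for $\sum|\lambda_k|^p<\infty$, $p>2$, follows. We also characterize the distributions that guarantee $\psi$-mixing, $\psi'$-mixing or $\phi$-mixing of the generated Markov chains.
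\end{abstract}

\section{Introduction}

A bivariate copula is a distribution function on $[0,1]^2$ whose two marginals are uniform (see Nelsen (2006) \cite{N}). Each copula $C$ generates a stationary Markov chain $U_0,U_1,\dots$ with uniform marginals. The copula of $(U_0,U_n)$ is the fold product $C^n$ of Darsow et al. (1992) \cite{DAR}. These products are easy to compute when
\begin{equation}\label{rep}
C(u,v)=uv+\sum_{k=1}^\infty\lambda_k\Phi_k(u)\Phi_k(v),\qquad \Phi_k(u)=\int_0^u\varphi_k(x)\,dx,
\end{equation}
where $\{1,\varphi_1,\varphi_2,\dots\}$ is orthonormal in $L^2(0,1)$ and $(\lambda_k)$ is a bounded real sequence.

Longla (2023) \cite[Theorem 2.2]{L} showed that every symmetric copula with a square integrable density has the form \eqref{rep}, with $\sum\lambda_k^2<\infty$. He used this characterization to build copula families and to study their mixing. Expansions under this hypothesis go back to Lancaster (1958) \cite{Lan}, and Beare (2010) \cite{Beare} applied them to copula-based Markov chains. The Lancaster copulas of Koudou et al. (2026) \cite{KNP} also have square summable coefficients. Without square integrability, Chesson (1976) \cite{Ch} replaced the series by a spectral family of subspaces. Kossumov et al. (2026) \cite{KNO} proved that any bivariate copula is determined by its double array of coefficients in an orthonormal basis. Neither result says which densities allow a diagonal series.

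On the side of operators, Russo (1977) \cite{Ru} bounded singular values by mixed norms of the kernel. Miclo (2015) \cite{Mi} and Wang (2014) \cite{Wa} obtained spectral gaps from integrability properties of a Markov operator. Bradley et al. (1987) \cite{BBJ} and Peyre (2013) \cite{Pe} bounded the maximal correlation by correlations of events.

Square integrability depends only on the distribution of the values of the density. We find the weakest hypothesis of this kind under which Longla's theorem holds (Theorem \ref{main}). Sufficiency is the easier half, and is close in spirit to \cite{BBJ,Pe}. For necessity we construct copulas that have a prescribed distribution of the density and a nontrivial continuous spectrum. We then determine, for every distribution and up to a constant factor, how large the whole sequence of coefficients can be (Theorem \ref{size}). The conditions for $\psi$-mixing in \cite[Theorem 3.1]{L} also depend only on distributions of densities, and we replace them by a necessary and sufficient one (Theorem \ref{mix}). We know of no earlier version of these three characterizations.

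Several ideas in the proofs are borrowed. Splitting an operator by the sizes of the functions involved is the method of Cwikel (1977) \cite{Cw}. Summing only the blocks that exceed a threshold is familiar from eigenvalue estimates in the plane, as in Solomyak (1994) \cite{So}. The counterexample uses the eigenvalue criterion for rank one perturbations of Donoghue (1965) \cite{Do}. That such perturbations can create continuous spectrum is known, see also del Rio et al. (1994) \cite{DMS}. The distribution of the density is adjusted with a theorem of Strassen (1965) \cite{St}.

Section 2 states the representation theorem and the bounds on the coefficients, and gives examples. Section 3 treats mixing. Section 4 comments on the scope of the results. The proofs are gathered in the Appendix.

\section{Symmetric densities beyond square integrability}

All copulas below are absolutely continuous, $c$ is the density of $C$, and $|E|$ is the Lebesgue measure of $E$. For a kernel $w$, let $T_wf(u)=\int w(u,v)f(v)\,dv$. The operator $K=T_c$ is a contraction of $L^2(0,1)$. It fixes the constants and preserves the space $L^2_0$ of mean-zero functions. Let $K_0$ be its restriction to $L_0^2$, and
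\[
s_k(C)=\inf\{\|K_0-F\|:\operatorname{rank}F<k\},\qquad k\ge1.
\]
When $C$ is symmetric and $K$ is compact, the nonzero $s_k(C)$ are the absolute values of the nonzero eigenvalues of $K_0$, in decreasing order.

A \emph{profile} is a nonincreasing function $q:(0,1)\to[0,\infty)$ with integral $1$. A copula has profile $q$ if $|\{c>s\}|=|\{q>s\}|$ for all $s$. Let $\CC(q)$ be the set of such copulas and $\Sy(q)$ the set of its symmetric members. The latter is never empty, since it contains the copula with density $q(u+v \bmod 1)$. Put
\[
Q(t)=\int_0^tq(x)\,dx,\qquad \gamma=Q(1/2)-1/2.
\]
The function $Q$ is concave and $Q(t)\ge t$. We have $\gamma>0$ unless $q\equiv1$, which is the profile of the independence copula $\Pi(u,v)=uv$.

\subsection{Representation as perturbations of $\Pi(u,v)$}

The condition that replaces square integrability is
\begin{equation}\label{W}
\lim_{s\to\infty}s^2\,|\{q>s\}|=0.
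\end{equation}
Square integrable profiles satisfy it, because $s^2|\{q>s\}|\le\int_{\{q>s\}}q^2$.

\begin{theorem}\label{main}
For any profile $q$, the following are equivalent.
\begin{enumerate}
\item Condition \eqref{W} holds.
\item The operator $K$ is compact for every $C\in\CC(q)$.
\item Every $C\in\Sy(q)$ has a representation \eqref{rep}.
\end{enumerate}
In this case one can take $K\varphi_k=\lambda_k\varphi_k$ with $|\lambda_k|=s_k(C)\to0$. The series then converges absolutely and uniformly, and
\begin{equation}\label{err}
\sum_{k\ge n}|\lambda_k\Phi_k(u)\Phi_k(v)|\le s_n(C)/4.
\end{equation}
A non-symmetric $C\in\CC(q)$ has the same kind of expansion, with terms $s_k(C)\Phi_k(u)\widetilde\Phi_k(v)$ built from two orthonormal systems.
\end{theorem}

In particular, the representation can fail for a density that belongs to every $L^p$ with $p<2$. It can fail whenever the upper limit of $s^2|\{q>s\}|$ is positive, however small this limit is and however sparse the sequence along which it is reached.

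\subsection{The size of the coefficients}

For square integrable densities, the coefficients are controlled by the identity $\sum\lambda_k^2=\int q^2-1$. To find a substitute, we cut the range of the density into windows. Let $\lceil q\rceil$ be $q$ rounded up to an integer. For $0<\e\le1/2$ and $j=0,1,\dots$, put
\[
W_j(\e)=[\e^{-j},\e^{-j-1}),\qquad e_j(\e)=\int_{\{\lceil q\rceil\in W_j(\e)\}}\lceil q\rceil^2 .
\]
Call the window \emph{heavy} if $e_j(\e)\ge\e^2$, and \emph{light} otherwise. Only heavy windows are counted in
\[
\EE(\e)=\sum_{j:\ e_j(\e)\ge\e^2}e_j(\e)\in[0,\infty].
\]
For a sequence $(\mu_k)$, consider the inequalities
\begin{equation}\label{B}
\sum_{k=1}^\infty(\mu_k-23\e)_+^2\le\EE(\e)\qquad\text{for }\e=2^{-1},2^{-2},2^{-3},\dots
\end{equation}

\begin{theorem}\label{size}
Let $q$ be any profile.
\begin{enumerate}
\item For every $C\in\CC(q)$, the sequence $\mu_k=s_k(C)$ satisfies \eqref{B}.
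\item If $1\ge\mu_1\ge\mu_2\ge\cdots\to0$ satisfies \eqref{B}, then there is a copula $C\in\Sy(q)$ such that
\[
s_k(C)\ge\frac{\gamma}{20000}\,\mu_k\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{theorem}

If $q\in L^2$, then $\EE(\e)\le\int\lceil q\rceil^2$, and letting $\e\to0$ in the first statement returns $\sum\lambda_k^2<\infty$. A factor such as $\gamma$ is needed in the second statement: for $q\equiv1$, all $s_k(C)$ vanish while $\EE\equiv1$.

Because one copula serves for all $k$, Theorem \ref{size} gives exact summability criteria.

\begin{corollary}\label{lp}
Let $p>2$. Then $\sum_ks_k(C)^p<\infty$ for every $C\in\Sy(q)$ if and only if
\begin{equation}\label{lpc}
\sum_{i=1}^\infty2^{-i(p-2)}\EE(2^{-i})<\infty .
\end{equation}
The same holds with $\CC(q)$ in place of $\Sy(q)$.
\end{corollary}

\subsection{Examples of copula families}

\begin{example}\label{haar}
Take the Haar functions $\varphi_k=2^{(k-1)/2}(\I_{(0,2^{-k}]}-\I_{(2^{-k},2^{1-k}]})$ and any sequence $1=\lambda_0\ge\lambda_1\ge\lambda_2\ge\cdots\to0$. The kernel $1+\sum_{k=1}^n\varphi_k(u)\varphi_k(v)$ represents conditional expectation on a finite partition, so it is a copula density. Formula \eqref{rep} is the convex combination of these copulas with weights $\lambda_n-\lambda_{n+1}$, $n\ge0$.

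Where $\max(u,v)>2^{-n}$, its density is at most $1+\sum_{k=1}^n\lambda_k2^{k-1}=o(2^n)$. Hence $\{c>s\}$ lies in a square of side $o(1/s)$, and \eqref{W} holds. So the coefficients in Theorem \ref{main} can tend to zero arbitrarily slowly. For this system of functions, the sufficient condition of \cite[Theorem 2.3]{L} requires $\sum_{k\ge1}2^{k-1}\lambda_k\le1$.
\end{example}

\begin{example}
Suppose that $|\{q>s\}|\asymp s^{-2}(\log s)^{-a}$ for large $s$, where $0<a<1$. Then \eqref{W} holds and $q\notin L^2$. Put $L=\log(1/\e)$. For small $\e$, integration by parts gives $e_j(\e)\asymp L^{1-a}(j+1)^{-a}$ uniformly in $j$. Summing over heavy windows gives $\EE(\e)\asymp(L/\e^2)^{(1-a)/a}$. By \eqref{B}, at most $\EE(\e)/\e^2$ coefficients exceed $24\e$ in absolute value. Thus every $C\in\Sy(q)$ satisfies
\[
|\lambda_k|=O\big(k^{-a/2}(\log k)^{(1-a)/2}\big).
\]
A decreasing sequence $\nu_k$ of this order has $\sum_{\nu_k>\e}\nu_k^2\asymp\EE(\e)$, so a small multiple of it satisfies \eqref{B}. Therefore some $C\in\Sy(q)$ has coefficients of exactly this order.
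\end{example}

\section{Mixing of copula-based Markov chains}

Let $P_n(A,B)=P(U_0\in A,U_n\in B)$. With $A$ and $B$ ranging over sets of positive measure, put
\[
\phi_n=\sup\Big|\frac{P_n(A,B)}{|A|}-|B|\Big|,\qquad
\psi_n=\sup\Big|\frac{P_n(A,B)}{|A||B|}-1\Big|,\qquad
\psi_n'=\inf\frac{P_n(A,B)}{|A||B|},
\]
and $\rho_n=\|K_0^n\|$. The chain is $\psi'$-mixing if $\psi'_n\to1$. It is $\phi$-, $\psi$- or $\rho$-mixing if the corresponding coefficient tends to $0$. We have $\phi_n\le1-\psi_n'\le\psi_n$. See Bradley (2005) \cite{Br} for a survey.

Say that a profile \emph{splits} if there is $a\in(0,1/2]$ with
\begin{equation}\label{split}
Q(a^2)\ge a\qquad\text{and}\qquad|\{q=0\}|\ge2a(1-a).
\end{equation}
The formulas of \cite[Theorem 3.2]{L} extend as follows.

\begin{proposition}\label{rho}
Let $q$ satisfy \eqref{W} and let $C\in\CC(q)$. If $C$ is symmetric, then $C^n$ is given by \eqref{rep} with $\lambda_k^n$ in place of $\lambda_k$, and $\rho_n=s_1(C)^n$. With or without symmetry, if $q$ does not split, then $s_1(C)<1$ and the chain is exponentially $\rho$-mixing.
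\end{proposition}

\begin{theorem}\label{mix}
If $q$ splits, some $C\in\Sy(q)$ generates a non-ergodic Markov chain. If $q$ does not split, the following hold.
\begin{enumerate}
\item All $C\in\CC(q)$ generate $\psi$-mixing if and only if $q$ is bounded.
\item All $C\in\CC(q)$ generate $\phi$-mixing if and only if $q$ is bounded or $\inf q>0$. The criterion for $\psi'$-mixing is the same.
\end{enumerate}
Both statements remain true with $\Sy(q)$ in place of $\CC(q)$.
\end{theorem}

The sufficiency statements are close to results of Bradley (2005) \cite{Br}, Longla (2015) \cite{L15} and Longla et al. (2022) \cite{LMN}. The new content is that the list of profiles is complete. For instance, no integrability condition that admits an unbounded density can guarantee $\psi$-mixing, even for densities bounded away from zero.

\begin{remark}
Neither a strictly positive profile nor a profile with $q<2$ can satisfy \eqref{split}. Applied to a fold product $C^n$, Theorem \ref{mix} therefore gives both cases of \cite[Theorem 3.1]{L}. More generally, if $q\le M$ with $M\ge2$, then \eqref{split} forces $a\ge1/M$. So $\psi$-mixing holds whenever
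\[
c\le M\qquad\text{and}\qquad|\{c=0\}|<2(M-1)/M^2 .
\]
The density \eqref{two} below, with $a=1/M$, shows that this bound is sharp.
\end{remark}

\section{Conclusion and comments}

Condition \eqref{W} is the weakest condition on the distribution of the density that yields \eqref{rep}. The inequalities \eqref{B} describe the possible size of the coefficients, and Theorem \ref{mix} lists the distributions that yield $\psi$-, $\psi'$- and $\phi$-mixing.

These statements are about all copulas with a given profile. An individual copula may have a representation although \eqref{W} fails, as happens for the functions of Example \ref{haar} with $\lambda_k\equiv1$. The second part of Theorem \ref{size} bounds the coefficients from below, but prescribes neither their exact values nor the eigenfunctions. We have not optimized its constants. Finally, \eqref{W} gives $Q(u^2)=o(u)$, so it still excludes tail dependence.

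\section{Appendix of proofs}

For an integrable kernel $w\ge0$ on $(0,1)^2$, let $Q_w(t)=\sup_{|E|=t}\iint_Ew$. The first two lemmas reduce each construction to an inequality between $Q_w$ and $Q$.

We use Strassen's theorem \cite[Theorem 8]{St} in the following form. If integrable random variables $Y$ and $X$ have equal means and $\mathbb E(Y-s)_+\le\mathbb E(X-s)_+$ for all real $s$, then they can be realized on one probability space with $\mathbb E(X\mid Y)=Y$.

\begin{lemma}\label{transfer}
Let $w$ be a symmetric copula density with $Q_w\le Q$. There are $C\in\Sy(q)$ and a measure preserving map $\sigma$ of $(0,1)$ such that
\begin{equation}\label{inter}
K(f\circ\sigma)=(T_wf)\circ\sigma\qquad\text{for all }f\in L^2(0,1).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For every real $s$,
\[
\iint(w-s)_+=\sup_t\,(Q_w(t)-st)\le\sup_t\,(Q(t)-st)=\int(q-s)_+ .
\]
So there are $Y$ and $X$, distributed as $w$ and $q$, with $\mathbb E(X\mid Y)=Y$. Let $g(y,\cdot)$ be the quantile function of $X$ given $Y=y$. It is jointly measurable, and $\int_0^1g(Y,t)\,dt=Y$ almost surely.

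Form $\sigma(u)$ and $\tau(u)$ from the odd and the even binary digits of $u$. Under Lebesgue measure they are independent and uniform. Set
\[
c(u,v)=g\big(w(\sigma(u),\sigma(v)),\ \tau(u)+\tau(v)\bmod1\big).
\]
This function is symmetric. The second argument of $g$ is uniform and independent of the first, so $c$ is distributed as $X$. Integrating out $\tau(v)$ gives \eqref{inter}. The case $f=1$ shows that $c$ is a copula density. $\square$

\medskip
Call a symmetric kernel $b\ge0$ \emph{partial} if its row integrals $\int b(u,v)\,dv$ are at most $1$ and $\iint b\le1/2$. For such a kernel put
\[
r_b(u)=1-\int_0^1b(u,v)\,dv,\qquad \hat b(u,v)=b(u,v)+\frac{r_b(u)r_b(v)}{\int r_b}.
\]
Then $\hat b$ is a symmetric copula density and $b\le\hat b\le b+2$.

\begin{lemma}\label{dilute}
Let $b$ be partial, with $Q_b\le LQ$ for a constant $L$. Put $\delta=\gamma/(L+1)$. Then the copula density $w=1+\delta(\hat b-1)$ satisfies $Q_w\le Q$, and $T_w=\delta T_{\hat b}$ on $L_0^2$.
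\end{lemma}

\noindent{\bf Proof.} By concavity, $Q(t)-t\ge2\gamma\min(t,1-t)$. For $t\le1/2$, this gives $Q(t)-t\ge\frac{2\gamma}{1+2\gamma}Q(t)\ge\gamma Q(t)$. So $Q(t)-t\ge\gamma\min(Q(t),1-t)$ for all $t$. If $|E|=t$, then $\iint_E(\hat b-1)$ is at most $1-t$, and also at most $Q_b(t)+t\le(L+1)Q(t)$. Hence
\[
\iint_Ew\le t+\gamma\min(Q(t),1-t)\le Q(t).
\]
The last assertion holds because constant kernels annihilate $L_0^2$. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{size}, first statement}

Fix $\e\le1/2$ and put $c_j=c\,\I(\lceil c\rceil\in W_j(\e))$, so that $c=\sum_{j\ge0}c_j$. For a light window,
\begin{equation}\label{three}
\|c_j\|_2\le\e,\qquad\|c_j\|_\infty\le\e^{-j-1},\qquad\|c_j\|_1\le\e^je_j(\e)\le\e^{j+2}.
\end{equation}
Let $b$ be the sum of the $c_j$ over light windows. We show that $\|T_b\|\le23\e$.

First let $h\ge0$ be a kernel whose nonzero values lie in an interval $[y,y\e^{-2}]$, and let $t=|\{h>0\}|>0$. Then $\|h\|_1\le\sqrt t\,\|h\|_2$ and $\|h\|_\infty\le\e^{-2}\|h\|_2/\sqrt t$. With $x_j=\e^j/\sqrt t$, the three bounds \eqref{three} give, for light windows,
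\[
\iint c_jh\le\|h\|_2\min\Big(\e,\ \frac1{\e x_j},\ x_j\Big).
\]
The $x_j$ form a geometric sequence of ratio $\e\le1/2$. The minima with $x_j\le\e$ add up to at most $2\e$, and so do those with $x_j>\e^{-2}$. At most three indices remain. Therefore
\begin{equation}\label{seven}
\iint bh\le7\e\|h\|_2 .
\end{equation}

Now take $f,g\ge0$ of norm $1$ in $L^2(0,1)$. For $i\in\mathbb Z$, let $f_i=f\,\I(\e^{-i}\le f<\e^{-i-1})$, and define $g_l$ in the same way. Inequality \eqref{seven} applies to $h(u,v)=f_i(u)g_l(v)$. So the pairs with $|i-l|\le1$ contribute to $\iint b(u,v)f(u)g(v)$ at most
\[
7\e\sum_{|i-l|\le1}\|f_i\|_2\|g_l\|_2\le21\e .
\]
On the supports of the other pairs, one of $f(u)$ and $g(v)$ is less than $\e$ times the other. There $f(u)g(v)\le\e(f(u)^2+g(v)^2)$. Since $b\le c$ and $c$ has uniform marginals, these pairs contribute at most $2\e$ in total. As $b\ge0$, this proves $\|T_b\|\le23\e$.

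We may assume $\EE(\e)<\infty$. Then $T_{c-b}$ is a Hilbert--Schmidt operator, and its singular values $t_k$ satisfy $\sum t_k^2=\|c-b\|_2^2\le\EE(\e)$. The operator $K_0$ is a compression of $T_b+T_{c-b}$, so $s_k(C)\le23\e+t_k$. This gives \eqref{B}. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{size}, second statement}

Let $\e_i=2^{-i}$ for $i\ge1$, and let $k_i<\infty$ be the number of indices $k$ with $\mu_k\ge24\e_i$. For $k\le k_i$ we have $\mu_k-23\e_i\ge\mu_k/24$. Also, the sum of $\e_l^2$ over all $l$ with $24\e_l\le\mu_k$ is at most $\frac43(\mu_k/24)^2$. Thus \eqref{B} implies
\begin{equation}\label{demand}
\sum_{l\le i}k_l\e_l^2\le\tfrac43\,\EE(\e_i)\qquad\text{for all }i.
\end{equation}

\emph{Step 1: dividing the distribution.} For each positive integer $x$, let $\pi_x=|\{\lceil q\rceil=x\}|$ and place the mass $x^2\pi_x$ at $x$. At stage $i=1,2,\dots$, remove $k_i$ portions of mass $\e_i^2/4$ one after another. Each portion must come from a single window $W_j(\e_i)$.

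This can always be done. Otherwise, at some moment of stage $i$, every window $W_j(\e_i)$ would retain less than $\e_i^2/4$. The mass already removed would then be at least $\frac34\EE(\e_i)$. But this mass is finite, and it is less than $\frac13\EE(\e_i)$ by \eqref{demand}.

Let $\alpha=(i,j)$ range over the pairs for which $W_j(\e_i)$ is used at stage $i$. Let $n_\alpha$ be four times the number of portions taken from this window at this stage, and let $x^2p_{\alpha x}$ be the mass that they take from $x$. Put $M_\alpha=\sum_xxp_{\alpha x}$. Then
\begin{equation}\label{alloc}
\sum_jn_{(i,j)}=4k_i,\qquad\sum_xx^2p_{\alpha x}=\frac{n_\alpha\e_i^2}{16},\qquad\sum_\alpha p_{\alpha x}\le\pi_x .
\end{equation}
Since $\int\lceil q\rceil\le2$ and $x\ge\e_i^{-j}$ on $W_j(\e_i)$, we also have
\begin{equation}\label{mass}
\sum_\alpha M_\alpha\le2,\qquad M_\alpha\le n_\alpha\e_i^{j+2},\qquad\sum_xp_{\alpha x}\le\e_i^jM_\alpha .
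\end{equation}

\emph{Step 2: a kernel on $(0,20)^2$.} If $j\ge1$, put $\beta_\alpha=M_\alpha$, and choose disjoint intervals $B_\alpha\subset(1,3)$ of these lengths. If $j=0$, put $\beta_\alpha=\min(1,n_\alpha\e_i)$ and $B_\alpha=(0,\beta_\alpha)$. For fixed $i$, the intervals $B_{(i,j)}$ are disjoint. By \eqref{mass}, we have $x\beta_\alpha\le n_\alpha$ for all $x\in W_j(\e_i)$ in both cases, and
\begin{equation}\label{zero}
\sum_{\alpha=(i,0)}\frac{M_\alpha}{\beta_\alpha}\le\sum_{\alpha=(i,0)}(M_\alpha+\e_i)\le3 .
\end{equation}
Whenever $p_{\alpha x}>0$, define
\[
\ell_{\alpha x}=\min\Big(\frac{n_\alpha}2,\Big\lfloor\frac{n_\alpha}{x\beta_\alpha}\Big\rfloor\Big),\qquad
a_{\alpha x}=\frac{p_{\alpha x}n_\alpha}{\ell_{\alpha x}\beta_\alpha}.
\]
The number $\ell_{\alpha x}$ is a positive integer, and $n_\alpha/\ell_{\alpha x}\le2+2x\beta_\alpha$. By \eqref{mass} and \eqref{zero},
\[
\sum_{\alpha,x}a_{\alpha x}\le2\sum_\alpha\frac{\e_i^jM_\alpha}{\beta_\alpha}+2\sum_\alpha M_\alpha\le2\Big(3+\sum_{i,j\ge1}2^{-ij}\Big)+4\le14 .
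\]
So we can choose disjoint intervals $A_{\alpha x}\subset(3,20)$ of lengths $a_{\alpha x}$.

Cut $B_\alpha$ into $n_\alpha$ equal cells. Cut $A_{\alpha x}$ into equal pieces, one for each set $S$ of $\ell_{\alpha x}$ cells of $B_\alpha$. Put $d(u,v)=d(v,u)=x$ when $u$ lies in the piece of $A_{\alpha x}$ labelled $S$ and $v$ lies in a cell belonging to $S$. Put $d=0$ elsewhere.

On $A_{\alpha x}$, the row integral of $d$ is $x\ell_{\alpha x}\beta_\alpha/n_\alpha\le1$. On $B_\alpha$, the pair $\alpha$ contributes $\sum_xxa_{\alpha x}\ell_{\alpha x}/n_\alpha=M_\alpha/\beta_\alpha$ to the row integral. By \eqref{zero}, all row integrals are at most $3$. Moreover, $|\{d=x\}|=2\sum_\alpha p_{\alpha x}\le2\pi_x$.

\emph{Step 3: a lower bound for $T_d$.} Let $S$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $\ell$, where $1\le\ell\le n/2$. For real $g_1,\dots,g_n$,
\[
\mathbb E\Big(\sum_{m\in S}g_m\Big)^2=\frac{\ell(n-\ell)}{n(n-1)}\sum_mg_m^2+\frac{\ell(\ell-1)}{n(n-1)}\Big(\sum_mg_m\Big)^2\ge\frac\ell{2n}\sum_mg_m^2 .
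\]
Fix $i$ with $k_i\ge1$. Let $V_i$ be the span of the indicators of the cells of all the $B_{(i,j)}$. Its dimension is $4k_i$. If $g\in V_i$ takes the values $g_m$ on the cells of $B_\alpha$, where $\alpha=(i,j)$, then
\[
\int_{A_{\alpha x}}(T_dg)^2\ge a_{\alpha x}\,\frac{x^2\beta_\alpha^2}{n_\alpha^2}\,\frac{\ell_{\alpha x}}{2n_\alpha}\sum_mg_m^2=\frac{x^2p_{\alpha x}}{2n_\alpha}\int_{B_\alpha}g^2 .
\]
Summing over $x$ and $j$ and using \eqref{alloc}, we get $\|T_dg\|_2^2\ge\e_i^2\|g\|_2^2/32$. In particular, $\|T_dg\|_2\ge\e_i\|g\|_2/6$ on $V_i$.

\emph{Step 4: the copula.} The kernel $b(u,v)=d(20u,20v)$ has row integrals at most $3/20$, so it is partial. It takes integer values, and $|\{b=x\}|\le\pi_x$ for $x\ge1$. Hence $Q_b(t)\le\int_0^t\lceil q\rceil\le2Q(t)$. Lemma \ref{dilute} with $\delta=\gamma/3$, followed by Lemma \ref{transfer}, gives a density $w$ and a copula $C\in\Sy(q)$.

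By Step 3 and rescaling, $\|T_bg\|_2\ge\e_i\|g\|_2/120$ on a space of dimension $4k_i$. Its elements orthogonal to $1$ and $r_b$ form a subspace of dimension at least $4k_i-2\ge k_i$, on which $T_w=\delta T_b$. The map $f\mapsto f\circ\sigma$ preserves norms and means, so \eqref{inter} gives $s_{k_i}(C)\ge\gamma\e_i/360$.

If $\mu_k>0$, take the least $i$ with $24\e_i\le\mu_k$. Then $k\le k_i$ and $\e_i>\mu_k/48$. Hence $s_k(C)\ge\gamma\mu_k/17280$. $\square$

\bigskip
The next lemma supplies the counterexample in Theorem \ref{main}. Its weights may be forced to decrease very fast. We compensate by placing each new pole exactly at a zero of the preceding sum.

\begin{lemma}\label{poles}
Let $D\subset(0,1]$ contain arbitrarily small numbers. There are $a_n\in D$ with $a_{n+1}\le a_n/2$, and distinct $h_n\in[0,1/2]$, such that no real $\lambda\notin\{h_1,h_2,\dots\}$ satisfies both
\begin{equation}\label{GH}
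H(\lambda):=\sum_{n=1}^\infty\frac{a_n}{(\lambda-h_n)^2}<\infty\qquad\text{and}\qquad G(\lambda):=\sum_{n=1}^\infty\frac{a_n}{\lambda-h_n}=0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Write $G_N$ and $H_N=-G_N'$ for the partial sums. The function $G_N$ has exactly $N-1$ zeros, all simple, one between each two neighbouring poles. Start with $h_1=0$, $h_2=1/2$ and any admissible $a_1,a_2$.

Given $N$ terms and a zero $\xi$ of $G_N$, put $h_{N+1}=\xi$ and let $a=a_{N+1}$ tend to $0$ in $D$. Write $G_N=P/R$, where $R(\lambda)=\prod_{n\le N}(\lambda-h_n)$ and $\deg P=N-1$. The zeros of $G_{N+1}$ are the $N$ roots of $(\lambda-\xi)P(\lambda)+aR(\lambda)$. Two of them tend to $\xi$, and one tends to each other zero $\xi'$ of $G_N$. At each of them,
\[
H_{N+1}(\lambda)=H_N(\lambda)-\frac{G_N(\lambda)}{\lambda-\xi}.
\]
This value tends to $2H_N(\xi)$ for the first two, and to $H_N(\xi')$ for the others.

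Suppose that $H_N>\kappa$ at all zeros of $G_N$. Apply the step above, with $a$ small enough, to a zero where $H_N\le2\kappa$. All values at zeros stay above $\kappa$, and the number of values not exceeding $2\kappa$ drops. After finitely many steps, all values exceed $2\kappa$. Starting from a small $\kappa_0>0$ and putting $\kappa_k=2^k\kappa_0$, we obtain indices $N_k\to\infty$ such that $H_{N_k}>\kappa_k$ at all zeros of $G_{N_k}$.

The set $\{\lambda\in[0,1/2]:H_{N_k}(\lambda)\le\kappa_k\}$ is compact, and contains no pole or zero of $G_{N_k}$. So $|G_{N_k}|>\eta_k$ on this set, for some $\eta_k>0$. Each new weight can be taken as small as we wish. We therefore also require during the construction that $a_{N_k+1}\le\eta_k^2/(2\kappa_k)$, which gives $\sum_{n>N_k}a_n\le\eta_k^2/\kappa_k$.

Assume that $\lambda$ satisfies \eqref{GH}. Then $\lambda\in[0,1/2]$, since otherwise all terms of $G(\lambda)$ have the same sign. Choose $k$ with $H(\lambda)\le\kappa_k$. By the Cauchy--Schwarz inequality,
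\[
|G_{N_k}(\lambda)|=\Big|\sum_{n>N_k}\frac{a_n}{\lambda-h_n}\Big|\le\Big(\kappa_k\sum_{n>N_k}a_n\Big)^{1/2}\le\eta_k .
\]
Since $H_{N_k}(\lambda)\le\kappa_k$, this contradicts the choice of $\eta_k$. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}

\emph{1 implies 2.} For fixed $\e$, condition \eqref{W} gives $e_j(\e)\le\e^{-2j-2}|\{q>\e^{-j}-1\}|\to0$ as $j\to\infty$. So finitely many windows are heavy, and $\EE(\e)<\infty$. By Theorem \ref{size}, $\lim_ks_k(C)\le23\e$ for every $\e=2^{-i}$. Hence $K$ is compact.

\emph{2 implies 3.} For symmetric $C$, the spectral theorem gives $K_0=\sum\lambda_k\langle\cdot,\varphi_k\rangle\varphi_k$, with orthonormal $\varphi_k\in L_0^2$ and $|\lambda_k|=s_k(C)\to0$. The identity $C(u,v)=\langle\I_{(0,u)},K\I_{(0,v)}\rangle$ gives \eqref{rep}. Bessel's inequality for $\I_{(0,u)}-u$ gives $\sum\Phi_k(u)^2\le u(1-u)\le1/4$, and \eqref{err} follows by the Cauchy--Schwarz inequality. For non-symmetric $C$, use the singular value decomposition of $K_0$ in the same way.

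\emph{3 implies 1.} If \eqref{rep} holds, then
\[
K=\langle\cdot,1\rangle1+\sum\lambda_k\langle\cdot,\varphi_k\rangle\varphi_k,
\]
because both sides are bounded operators whose bilinear forms agree on the functions $\I_{(0,u)}$. The eigenfunctions of $K$ then span a dense subspace of $L^2(0,1)$. Assuming that \eqref{W} fails, we construct $C\in\Sy(q)$ for which they do not.

There are $\eta>0$ and arbitrarily large $s$ for which $a=|\{q>s\}|^{1/2}\ge\eta/s$. For these, $Q(a^2)\ge sa^2\ge\eta a$. So Lemma \ref{poles} applies to $D=\{a\in(0,1]:Q(a^2)\ge\eta a\}$. Put $p_n=a_n/(Z(1-h_n))$, where the constant $Z$ makes $\sum p_n=1$. Partition $(0,1)$ into intervals $I_n$ of lengths $p_n$, and let
\[
b=\sum_{n=1}^\infty\frac{h_n}{p_n}\,\I_{I_n\times I_n}.
\]
Its row integrals are the numbers $h_n\le1/2$, so $b$ is partial.

As $Q$ is concave and nondecreasing, $Q(t)\ge Q(a_n^2)\min(t/a_n^2,1)\ge\eta\min(t/a_n,a_n)$ for each $n$. Since $a_{n+1}\le a_n/2$, the sum of the numbers $\min(t/a_n,a_n)$ is at most four times the largest of them. Using $a_n/Z\le p_n\le2a_n/Z$, we obtain
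\[
Q_b(t)\le\sum_n\min(t/p_n,p_n)\le\frac{4\max(Z,2/Z)}{\eta}\,Q(t).
\]
Lemmas \ref{dilute} and \ref{transfer} now give $C\in\Sy(q)$. Here $\delta>0$, because $q$ is not constant.

Let $\mathcal H$ be the space of functions in $L_0^2$ that are constant on each $I_n$. It is closed, nonzero and invariant under $T_{\hat b}$. Suppose that a nonzero $f\in\mathcal H$, with values $f_n$, satisfies $T_{\hat b}f=\lambda f$. Then
\[
(\lambda-h_n)f_n=(1-h_n)\theta\quad\text{for all }n,\qquad\text{where }\theta=\frac{\sum a_mf_m}{\sum a_m}.
\]
If $\theta=0$, at most one $f_n$ is nonzero, since the $h_n$ are distinct. This is impossible for a nonzero function of mean zero. So we may normalize $\theta=1$. Then $\lambda\ne h_n$ for all $n$, and
\[
f_n=1+\frac{1-\lambda}{\lambda-h_n}.
\]
We have $\lambda\ne1$, because $f$ has mean zero. Now $f\in L^2$ gives $H(\lambda)<\infty$, and $\theta=1$ gives $G(\lambda)=0$. This contradicts Lemma \ref{poles}.

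By \eqref{inter}, the space $\{f\circ\sigma:f\in\mathcal H\}$ is closed, nonzero and invariant under $K$, and contains no eigenfunction. As $K$ is self-adjoint, the projection on this space commutes with $K$. So every eigenfunction of $K$ is orthogonal to it, and $C$ has no representation \eqref{rep}. $\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{lp}}

By \eqref{B}, at most $4^i\EE(2^{-i})$ of the numbers $s_k(C)$ exceed $24\cdot2^{-i}$. So \eqref{lpc} is sufficient for all of $\CC(q)$.

For the converse, let $l<i$. A heavy window at level $2^{-l}$ meets at most two windows at level $2^{-i}$. Its intersection with one of them carries at least half of its integral of $\lceil q\rceil^2$, which makes that one heavy. These intersections are disjoint, so
\[
\EE(2^{-l})\le2\EE(2^{-i}).
\]
Suppose that \eqref{lpc} fails. Then $q\not\equiv1$. By Theorem \ref{size}, it is enough to find a sequence $1\ge\mu_1\ge\mu_2\ge\cdots\to0$ that satisfies \eqref{B} and has $\sum\mu_k^p=\infty$.

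If $\EE(2^{-l})=\infty$ for some $l$, every sequence bounded by $2^{-l}$ satisfies \eqref{B}, and we are done. Otherwise put $F_0=0$ and $F_i=\frac12\max_{l\le i}\EE(2^{-l})$, so that $\frac12\EE(2^{-i})\le F_i\le\EE(2^{-i})$. Let $(\mu_k)$ have $\lfloor4^i(F_i-F_{i-1})\rfloor$ terms equal to $2^{-i}$, for each $i\ge1$. At $\e=2^{-i}$, the left side of \eqref{B} is at most $F_i$, so \eqref{B} holds. Finally,
\[
1+\sum_k\mu_k^p\ge\sum_i2^{-i(p-2)}(F_i-F_{i-1})=(1-2^{2-p})\sum_i2^{-i(p-2)}F_i=\infty.\qquad\square
\]

\bigskip
\noindent{\bf Proof of Proposition \ref{rho}}

The operator of $C^n$ is $K^n$. Together with Theorem \ref{main}, this gives the formulas for symmetric $C$. In general, $\rho_n\le s_1(C)^n$.

Suppose that $s_1(C)=1$. By compactness, there is $f\in L^2_0$ with $\|Kf\|_2=\|f\|_2=1$. Since $Kf(U_0)=\mathbb E(f(U_1)\mid U_0)$, we get $f(U_1)=Kf(U_0)$ almost surely. Choose $y$ so that $B=\{f>y\}$ has measure $a\in(0,1)$, and let $A=\{Kf>y\}$. The events $\{U_0\in A\}$ and $\{U_1\in B\}$ coincide almost surely, so $|A|=a$. Passing to complements if needed, assume $a\le1/2$.

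Then $Q(a^2)\ge\iint_{A\times B}c=a$. Also, $c$ vanishes almost everywhere on $(A\times B^c)\cup(A^c\times B)$, which has measure $2a(1-a)$. So $q$ splits. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{mix}}

\emph{Profiles that split.} If \eqref{split} holds, take
\begin{equation}\label{two}
w=\frac1a\,\I_{(0,a)^2}+\frac1{1-a}\,\I_{(a,1)^2}.
\end{equation}
The graph of $Q_w$ is the polygonal line through $(0,0)$, $(a^2,a)$, $(1-2a(1-a),1)$ and $(1,1)$. By \eqref{split} and concavity, $Q_w\le Q$. Lemma \ref{transfer} gives $C\in\Sy(q)$ for which the set $\sigma^{-1}((0,a))$ is invariant. Its chain is not ergodic.

From now on $q$ does not split. Put $m=\inf q$. The case $m=1$ is independence, so assume $m<1$. A copula density has profile $q$ exactly when it equals $m+(1-m)\tilde c$ for a copula density $\tilde c$ with profile $\tilde q=(q-m)/(1-m)$. The densities of the fold products satisfy
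\begin{equation}\label{shift}
c^{(n)}-1=(1-m)^n(\tilde c^{(n)}-1).
\end{equation}

\emph{Sufficiency.} If $m>0$, then \eqref{shift} gives $\psi_n'\ge1-(1-m)^n$, hence $\psi'$-mixing and $\phi$-mixing. If $q\le M$, then for almost all $(u,v)$,
\[
|c^{(n+2)}(u,v)-1|=\big|\langle c(u,\cdot)-1,\ K_0^n(c(\cdot,v)-1)\rangle\big|\le(M-1)s_1(C)^n .
\]
By Proposition \ref{rho}, $s_1(C)<1$. So the chain is $\psi$-mixing, and therefore $\psi'$-mixing and $\phi$-mixing.

\emph{Necessity.} First let $q$ be unbounded with $m=0$. Then
\begin{equation}\label{ends}
\lim_{t\to0}\frac{Q(t)}t=\infty,\qquad\lim_{t\to1}\frac{1-Q(t)}{1-t}=0 .
\end{equation}
Put $h_n=1-2^{-n}$. We choose consecutive intervals $I_n\subset(0,1)$ of lengths $0<p_n\le2^{-n-1}$, and set
\[
b_N=\sum_{n=2}^N\frac{h_n}{p_{n-1}}\big(\I_{I_n\times I_{n-1}}+\I_{I_{n-1}\times I_n}\big).
\]
Note that $\iint b_N\le1/2$. We choose the lengths inductively, so that the largest row integral of $b_N$ is less than $1$ and $Q_{\hat b_N}<Q$ on $(0,1)$. For $N=1$ take $p_1=1/4$. Then $b_1=0$, and the requirement is $t<Q(t)$, which holds.

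Given $b_N$, let $p_{N+1}\to0$. The row integral of $b_{N+1}$ equals $h_{N+1}$ on $I_{N+1}$. On $I_N$, it exceeds that of $b_N$ by $h_{N+1}p_{N+1}/p_N\to0$. Elsewhere it is unchanged. So, for small $p_{N+1}$, the row integrals stay bounded away from $1$, and $y_0\le\hat b_{N+1}\le y_1$ with positive constants independent of $p_{N+1}$. Hence
\[
Q_{\hat b_{N+1}}(t)\le\min\big(y_1t,\ 1-y_0(1-t)\big).
\]
By \eqref{ends}, this is less than $Q(t)$ for all $t\in(0,1)$ outside a fixed compact subinterval. On that subinterval, the strict inequality also holds for small $p_{N+1}$, because
\[
\sup_t|Q_{\hat b_{N+1}}(t)-Q_{\hat b_N}(t)|\le\|\hat b_{N+1}-\hat b_N\|_1\to0 .
\]
This completes the induction.

The kernels $b_N$ increase to a partial kernel $b$, and $\hat b_N\to\hat b$ in $L^1$. So $Q_{\hat b}\le Q$, and Lemma \ref{transfer} with $w=\hat b$ gives $C\in\Sy(q)$. Let $J_n=\sigma^{-1}(I_n)$. Since $T_{\hat b}\I_{I_{n-1}}\ge h_n\I_{I_n}$, formula \eqref{inter} gives, for fixed $k$ and $n\to\infty$,
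\[
P(U_k\in J_{n-k}\mid U_0\in J_n)\ge h_nh_{n-1}\cdots h_{n-k+1}\to1,\qquad|J_{n-k}|\to0 .
\]
Therefore $\phi_k=1$, $\psi_k'=0$ and $\psi_k=\infty$ for every $k$.

Finally, let $q$ be unbounded with $m>0$. Apply the construction to $\tilde q$, which is unbounded and has infimum $0$, and call the resulting density $\tilde c$. The copula with density $m+(1-m)\tilde c$ belongs to $\Sy(q)$. By \eqref{shift}, it has $\psi_k=\infty$ for every $k$. $\square$

\end{document}
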